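\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\JJ}{\mathcal J}
\newcommand{\LL}{\mathcal L}
\newcommand{\x}{{\bf x}}
\newcommand{\e}{{\bf e}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Bounding the Inverses of Gaussian Circulant Matrices under Large Toeplitz Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse of a real standard Gaussian circulant $n\times n$ matrix has spectral norm bounded in probability. We ask how large a Toeplitz perturbation this property can withstand. Real Hankel perturbations of arbitrarily slowly growing norm can destroy it. We prove that it nevertheless survives the addition of any fixed real Toeplitz matrix of norm at most $c_0\sqrt n$, together with an independent standard Gaussian Toeplitz matrix scaled by at most $c_0$. Here $c_0$ is a small positive absolute constant. The order $\sqrt n$ is sharp: adding the skew-circular shift scaled by $\sqrt{n\ln 2}$ makes the inverse unbounded. As an application, take a real Toeplitz matrix whose diagonals are jointly standard Gaussian and independent, except that the diagonals $k$ and $k-n$ have a fixed correlation close enough to $1$ or $-1$. Then, in probability, its inverse is bounded and its condition number is $O(\sqrt{n\log n})$.
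\end{abstract}

\section{Introduction}

Random circulant matrices are unusually well conditioned. The inverse of a standard Gaussian circulant $n\times n$ matrix has norm of order $1$, versus order $\sqrt n$ for a general Gaussian matrix \cite{E88}. Pan and Qian \cite{PQ13} estimate this norm by diagonalizing the matrix. For Toeplitz matrices that tool is missing, their bounds are conditional, and their tests show much larger condition numbers. This contrast suggests the following question. {\em How far can we move a Gaussian circulant matrix, within the class of Toeplitz matrices, before its inverse ceases to be bounded?}

One might expect very little room. The smallest singular value has order $1$, so the usual perturbation bound says nothing about perturbations of growing norm. For unrestricted real perturbations this is the truth: adding $\gamma J$, where $J$ is the reflection matrix, makes the inverse unbounded however slowly $\gamma$ grows (Theorem \ref{thhank}).

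For Toeplitz perturbations the answer has order $\sqrt n$, the size of a typical eigenvalue of the circulant matrix. Let $Z_1({\bf t})$ and $T$ be independent real standard Gaussian circulant and Toeplitz matrices, and let $B$ be a fixed real Toeplitz matrix. We prove in Theorem \ref{thmain} that
$$\Pb\{\|(Z_1({\bf t})+B+\tau T)^{-1}\|>x\}\le Cx^{-2}+Cn^{-c}
\quad{\rm if}\quad \|B\|\le c_0\sqrt n,~~|\tau|\le c_0,$$
for positive absolute constants $c_0$, $c$, and $C$. The bound fails for an explicit Toeplitz matrix $B$ of norm $\sqrt{n\ln2}$ (Theorem \ref{thshift}). The term $\tau T$ is not a special case of $B$, because $\|T\|$ has order $\sqrt{n\log n}$ \cite{M07}. It gives us Gaussian Toeplitz matrices that have $2n-1$ parameters with a uniformly nondegenerate covariance matrix and still obey the circulant condition bound (Corollary \ref{corr}). The constant $c_0$ is small, and we do not compute it. Our estimates do not cover Toeplitz matrices with independent standard Gaussian diagonals.

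The closest earlier results concern unperturbed matrices. Barrera and Manrique-Mir\'on \cite{BM22} found the limit law of the smallest singular value of a random circulant matrix, which shows that the term $x^{-2}$ above cannot be improved. Manrique \cite{M26} estimated the rate of convergence to that law. The paper \cite{M20} studies Toeplitz matrices by circulant embedding and leaves the bound on the inverse conditional on a conjecture. Sums of fixed and general Gaussian matrices are treated in \cite{SST06}. We know of no earlier bound independent of $n$ for the inverse of a Gaussian circulant matrix under arbitrary Toeplitz perturbations of growing norm.

Our proof builds on the fractional moment method of Aizenman and Molchanov \cite{AM93} from the theory of Anderson localization (see \cite{JS26} for recent work on self-adjoint models with long-range interactions). In the Fourier basis our matrix has a random diagonal and off-diagonal entries that decay like $1/|j-k|$. This decay is not summable, so the customary moments of order $s<1$ do not apply. We use moments of order $1<s<2$, which complex diagonal entries permit, and replace summability by the boundedness of the Hilbert transform. De Tomasi and Khaymovich \cite{DK23} have argued, heuristically and numerically, that complex diagonal disorder favors localization under such slow decay. A further difficulty is that the eigenvalues of a real circulant matrix come in conjugate pairs. We therefore treat the positive and negative frequencies separately and then link them by means of a concentration bound.

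Section \ref{sdef} collects definitions and two known theorems. Section \ref{sfour} moves the problem to the Fourier basis. In Section \ref{spos} we bound the inverse at the positive frequencies, and in Section \ref{slink} we add the negative ones. Section \ref{smain} contains the main estimate and its consequences, and Section \ref{ssharp} contains the two counterexamples. The Appendix verifies that the matrices we invert are nonsingular.

\section{Definitions and auxiliary results}\label{sdef}

We write $A^T$ and $A^H$ for the transpose and the Hermitian transpose, $A_{S,S}$ for a principal submatrix, and $\e_a$ for a coordinate vector. The $p$-norm of a vector is $\|\cdot\|_p$, and $\|\cdot\|$ is the Euclidean or spectral norm. We put $\|A^{-1}\|=\infty$ for singular $A$, and $\kappa(A)=\|A\|\,\|A^{-1}\|$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend at most on exponents such as $p$, $q$, and $s$, of which we use finitely many values. For an event $\mathcal E$ we write $\E[X;\mathcal E]=\E[X1_{\mathcal E}]$.

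A Toeplitz matrix $T=(t_{k-k'})_{k,k'=0}^{n-1}$ is {\em standard Gaussian} if its $2n-1$ parameters are independent real standard Gaussian variables. The $f$-circular shift $Z_f$ maps $\e_k$ to $\e_{k+1}$ for $k<n-1$ and maps $\e_{n-1}$ to $f\e_0$. The matrix $Z_f({\bf t})=\sum_{k=0}^{n-1}t_kZ_f^k$ is {\em circulant} for $f=1$ and {\em skew-circulant} for $f=-1$. The reflection matrix $J$ reverses the order of the coordinates, and $JT$ is symmetric for every Toeplitz matrix $T$.

A {\em standard complex Gaussian} variable $g$ has density $\pi^{-1}e^{-|z|^2}$, and so
\begin{equation}\label{eqdisc}
\Pb\{|g-z|\le y\}\le y^2\quad{\rm for~all}~z\in\mathbb C~{\rm and}~y>0.
\end{equation}

\begin{definition}\label{defnorm}
For a random vector ${\bf v}=(v_a)$ indexed by integers, exponents $1<p,q<2$, and an integer $k$, write
$$|||{\bf v}|||_{p,q}=\Big(\sum_a(\E|v_a|^q)^{p/q}\Big)^{1/p},\qquad
|||{\bf v}|||_{(k)}=\Big(\sum_a(1+|a-k|)^{1/4}\,\E|v_a|^{3/2}\Big)^{2/3}.$$
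\end{definition}

\begin{theorem}\label{thhilb}
The discrete Hilbert transform $(v_a)\mapsto(\sum_{b\ne a}v_b/(a-b))$ is bounded in both norms, uniformly in $k$.
\end{theorem}

\begin{proof}
It is bounded on $\ell^p(\mathbb Z;L^q)$ for $1<p,q<\infty$ (see \cite{BGM86}). It is also bounded on $\ell^p(\mathbb Z)$ with the Muckenhoupt weight $(1+|a|)^\gamma$ for $-1<\gamma<p-1$ (see \cite{HMW73}).
\end{proof}

\begin{theorem}\label{thtube} (See \cite{W93}.)
Let $V$ be the zero set of a nonzero real polynomial of degree at most $4$ in at most $4$ real variables. For $0<\eta\le1$, the points of any unit ball that lie within distance $\eta$ of $V$ form a set of volume at most $C\eta$.
\end{theorem}

\section{Perturbed circulant matrices in the Fourier basis}\label{sfour}

In Sections \ref{sfour}--\ref{smain} we study the matrix
\begin{equation}\label{eqM}
M=Z_f({\bf t})+B+\tau T,\qquad f=\pm1,\quad \|B\|\le c_0\sqrt n,\quad -c_0\le\tau\le c_0.
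\end{equation}
Here ${\bf t}$ has independent real Gaussian coordinates with variance $1$ and arbitrary means, $B$ is a fixed real Toeplitz matrix, and $T$ is a standard Gaussian Toeplitz matrix independent of ${\bf t}$. We write $c_0=\epsilon^2/2$, where $0<\epsilon\le1$. We will decrease $\epsilon$ finitely many times, and the constants $C$ and $c$ will not depend on it. Until the end of the proof of Theorem \ref{thmain} we assume that $\tau\ne0$.

For an integer $a$ define $\theta_a=\pi a/(4n)$ and the unit vector
$$\x_a=n^{-1/2}\big(e^{i(k-(n-1)/2)\theta_a}\big)_{k=0}^{n-1}.$$
Then $J\x_a=\overline{\x_a}=\x_{-a}$, the matrix $\x_a\x_a^H=\frac1n(e^{i(k-k')\theta_a})_{k,k'}$ is Toeplitz, and
\begin{equation}\label{eqdir}
\x_a^H\x_b=\frac{\sin(\pi(a-b)/8)}{n\sin((\theta_a-\theta_b)/2)}\quad{\rm for}\quad 0<|a-b|<8n.
\end{equation}
Let $\LL$ consist of the $4n$ odd integers in $(-4n,4n]$. Let $\JJ$ consist of the $n$ integers in that range that are congruent modulo $8$ to $0$ if $f=1$ and to $4$ if $f=-1$. Write $\Lambda=\JJ\cup\LL$ and $\Lambda_+=\Lambda\cap(0,4n)$.

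The matrix $U=(\x_j)_{j\in\JJ}$ is unitary, and $Z_f\x_j=e^{-i\theta_j}\x_j$ for $j\in\JJ$. Hence
$$U^HZ_f({\bf t})U=\sqrt n\,\diag(d_j)_{j\in\JJ},\qquad d_j=n^{-1/2}\sum_{k=0}^{n-1}t_ke^{-ik\theta_j}.$$
The variables $d_j$ with $j\ge0$ are independent, and $d_{-j}=\overline{d_j}$. After centering they are standard complex Gaussian for $j\in\Lambda_+$ and real standard Gaussian for $j\in\{0,4n\}$.

We expand the perturbation over the finer grid $\LL$. The next lemma is a discrete form of the known fact that a Toeplitz matrix has a bounded symbol of comparable norm (cf. \cite{BT01}).

\begin{lemma}\label{leemb}
Every real Toeplitz matrix can be written as $B=\sum_{l\in\LL}b_l\x_l\x_l^H$ where $b_{-l}=\overline{b_l}$ and $|b_l|\le2\|B\|$.
\end{lemma}

\begin{proof}
First let $H=(h_{k-k'})$ be Hermitian Toeplitz with $\|H\|\le1$. The matrices $I\pm H$ are positive semidefinite. By the Carath\'eodory--Toeplitz theorem there are positive measures $\mu_\pm$ on the circle with $\int e^{ik\theta}d\mu_\pm=\delta_{k0}\pm h_k$ for $|k|<n$. The Fej\'er kernels $F_m(\theta)=\sum_{|k|<m}(1-|k|/m)e^{ik\theta}\ge0$ satisfy $F_{2n}=2\cos^2(n\theta/2)F_n$. So $V=2F_{2n}-F_n$ satisfies $|V|\le3F_n$, and its Fourier coefficients equal $1$ for $|k|\le n$. The trigonometric polynomial $\varphi=\frac12V*(\mu_+-\mu_-)$ has degree less than $2n$, and $|\varphi|\le\frac32F_n*(\mu_++\mu_-)=3$. Averaging over $4n$ equidistant points is exact for degrees below $4n$. Therefore $h_k=\frac1{4n}\sum_l\varphi(\theta_l)e^{ik\theta_l}$, that is, $H=\frac14\sum_l\varphi(\theta_l)\x_l\x_l^H$.

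Apply this to the two Hermitian matrices in $B=H_1+iH_2$, and then replace $b_l$ by $(b_l+\overline{b_{-l}})/2$.
\end{proof}

Comparison of covariances shows that we may take $T=\frac{\sqrt n}2\sum_{l\in\LL}g_l\x_l\x_l^H$, where the $g_l$ for $l>0$ are independent standard complex Gaussian variables and $g_{-l}=\overline{g_l}$. Consequently
\begin{equation}\label{eqw}
n^{-1/2}(B+\tau T)=-\epsilon^2\sum_{l\in\LL}w_l\x_l\x_l^H,\qquad
w_l=-\frac{b_l}{\epsilon^2\sqrt n}-\frac{\tau g_l}{2\epsilon^2},\qquad |w_l|\le1+|g_l|.
\end{equation}
Write $d_l=1/w_l$ for $l\in\LL$ and define the complex symmetric matrix
$$N=D+A,\qquad D=\diag(d_a)_{a\in\Lambda},\qquad
A_{ab}=\begin{cases}\epsilon\,\x_a^H\x_b&\text{if $a-b$ is odd},\\0&\text{otherwise}.\end{cases}$$
The variables $d_a$ for $a\in\Lambda_+$ are independent, and $A$ is fixed and real. By (\ref{eqdir}), for $a\ne b$,
\begin{equation}\label{eqA}
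A_{ab}=\frac{\epsilon\sum_{\omega}\gamma_\omega e^{i\omega(a-b)}}{n\sin((\theta_a-\theta_b)/2)},\qquad
|A_{ab}|\le\frac{4\epsilon}{\dist(a-b,8n\mathbb Z)}.
\end{equation}
Here $\omega$ ranges over $\{\pm\pi/8,\pm7\pi/8\}$, and the numbers $\gamma_\omega$ are defined by the identity $\sum_\omega\gamma_\omega e^{i\omega m}=\frac12\sin(\pi m/8)+\frac12\sin(7\pi m/8)$.

For $S\subset\Lambda$ let $G^S$ be the inverse of $N_{S,S}$, padded with zeros to the size of $N$. It exists with probability $1$ (see the Appendix). Block elimination shows that, for $S\subset S_1\subset\Lambda$,
\begin{equation}\label{eqblock}
G^{S_1}=G^S+\sum_{a,b\in S_1\setminus S}G^{S_1}_{ab}\,(\e_a-G^SA\e_a)(\e_b-G^SA\e_b)^T.
\end{equation}
Moreover the block of $G^{S_1}$ on $S_1\setminus S$ is the inverse of the same block of $N-AG^SA$. Since $G^\LL=\diag(w_l)$, equation (\ref{eqw}) implies that
\begin{equation}\label{eqMG}
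G^\Lambda_{\JJ,\JJ}=\sqrt n\,U^HM^{-1}U.
\end{equation}
Our task is thus to show that this block has norm $O(\sqrt n)$.

\section{The norm bounds at the positive frequencies}\label{spos}

Throughout this section $S\subset\Lambda_+$ and $G=G^S$. For $a\in S$, equation (\ref{eqblock}) becomes
\begin{equation}\label{eqone}
G=G^{S\setminus\{a\}}+\frac{{\bf u}_a{\bf u}_a^T}{d_a-\beta_a},\qquad
{\bf u}_a=(u_a(b))_b=\e_a-G^{S\setminus\{a\}}A\e_a.
\end{equation}
The matrix $G^{S\setminus\{a\}}$, the vector ${\bf u}_a$, and the scalar $\beta_a$ do not depend on $d_a$, and $u_a(a)=1$.

\subsection{Moments of order between 1 and 2}

The following lemma is our version of the decoupling inequality of \cite{AM93}.

\begin{lemma}\label{ledec}
For $1<s<2$, $a\in\Lambda_+$, and every $\beta\in\mathbb C$ we have
$$\E|d_a-\beta|^{-s}\le C\,\E\big[|d_a|^s|d_a-\beta|^{-s}\big].$$
\end{lemma}

\begin{proof}
Let $g$ be standard complex Gaussian. Integrate separately over the disc $|g-z|<(1+|z|)/2$ and over its complement to obtain
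\begin{equation}\label{eqg}
\E\big[(1+|g|)^s|g-z|^{-s}\big]\le C(1+|z|)^{-s}\quad{\rm for~all}~z\in\mathbb C.
\end{equation}
If $a\in\JJ$, then $d_a-\beta=g-z$ for $g=d_a-\E d_a$ and some $z$. The event $\{|g|\le2,\ |d_a|\ge1\}$ has probability at least $3e^{-4}$, and on it $|d_a|/|d_a-\beta|\ge1/(2+|z|)$. Together with (\ref{eqg}) this proves the claim.

If $a\in\LL$, the claim reads $\E[|w_a|^s|1-\beta w_a|^{-s}]\le C\,\E|1-\beta w_a|^{-s}$. Recall that $|w_a|\le1+|g_a|$, which settles the case $\beta=0$. Otherwise $1-\beta w_a$ is a nonzero constant multiple of $g_a-z$ for some $z$. Now use (\ref{eqg}) and the bound $\E|g_a-z|^{-s}\ge c(2+|z|)^{-s}$.
\end{proof}

Let ${\bf v}=G{\bf z}$ for a fixed vector ${\bf z}$. By (\ref{eqone}) we have $v_a={\bf u}_a^T{\bf z}/(d_a-\beta_a)$. Writing $\E_a$ for the expectation in $d_a$ alone, we deduce that
\begin{equation}\label{eqdec}
\E_a|v_a|^s\le C\,\E_a|d_av_a|^s\quad{\rm for}~1<s<2.
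\end{equation}

\begin{theorem}\label{thmom}
Let $|||\cdot|||$ be either norm of Definition \ref{defnorm}, with $k\in\Lambda_+$. Then $A_{S,S}$ has operator norm at most $C\epsilon$. If $\epsilon$ is small enough, depending only on $p$ and $q$, then
$$|||G{\bf z}|||+|||DG{\bf z}|||\le C\,|||{\bf z}|||\quad\text{for every fixed vector ${\bf z}$.}$$
\end{theorem}

\begin{proof}
For $0<|m|<4n$ we have $1/(n\sin(\pi m/(8n)))=8/(\pi m)+O(1/n)$. By (\ref{eqA}), the matrix $A_{S,S}/\epsilon$ is therefore a fixed linear combination of four compressions of the Hilbert transform, each conjugated by a unitary diagonal matrix, plus a matrix with entries $O(1/n)$. Theorem \ref{thhilb} bounds the first part. The inequalities of Minkowski and H\"older bound the second, because $S\subset(0,4n)$. For the weighted norm the resulting bound is
$$\frac Cn\Big(\sum_{a\in S}(1+|a-k|)^{1/4}\Big)^{2/3}\Big(\sum_{a\in S}(1+|a-k|)^{-1/2}\Big)^{1/3}\le C.$$

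Next we check that the entries of $G$ have finite moments of every order $q<2$. Each $d_a$ has a bounded density, so $\sup_\beta\E|d_a-\beta|^{-q}<\infty$. Since $G_{ab}=u_a(b)/(d_a-\beta_a)$, the claim follows from (\ref{eqone}) by induction on $|S|$.

We may assume that ${\bf z}$ is supported on $S$. Then ${\bf v}=G{\bf z}$ satisfies $D{\bf v}={\bf z}-A_{S,S}{\bf v}$, and (\ref{eqdec}) yields
$$|||{\bf v}|||\le C\,|||D{\bf v}|||\le C\,|||{\bf z}|||+C\epsilon\,|||{\bf v}|||.$$
The last term is finite, so for small $\epsilon$ we can move it to the left-hand side.
\end{proof}

Apply the theorem to the set $S\setminus\{a\}$ and the vector $A\e_a$ restricted to that set. By (\ref{eqA}) we obtain
\begin{equation}\label{equ}
\E\|{\bf u}_a\|_s^s\le C~~{\rm for}~s=\tfrac54,\tfrac32,\qquad \sum_b(1+|a-b|)^{1/4}\,\E|u_a(b)|^{3/2}\le C.
\end{equation}

\subsection{The spectral norm}

Moments of order below $2$ would lose a power of $n$ in a union bound. We recover the exponent $2$ by using the symmetry of $G$.

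\begin{theorem}\label{thhalf}
$\Pb\{\|G_{\JJ,\JJ}\|>y\}\le Cn/y^2$ for all $y>0$.
\end{theorem}

\begin{proof}
We first show that for $j,k\in S\cap\JJ$,
\begin{equation}\label{eqweak}
\Pb\{|G_{jk}|>y\}\le\pi_{jk}/y^2,\quad{\rm where}\quad\pi_{jk}=2\,\E|u_k(j)|^{3/2}+2\,\E|u_j(k)|^{3/2}.
\end{equation}
For $j=k$ this follows from (\ref{eqdisc}) and (\ref{eqone}). For $j\ne k$ the block of $G$ on $\{j,k\}$ has the form
$$\begin{pmatrix}d_j-\beta&\alpha\\ \alpha&d_k-\beta'\end{pmatrix}^{-1},$$
where $\alpha$, $\beta$, and $\beta'$ depend on neither $d_j$ nor $d_k$. Write $u=u_k(j)=-\alpha/(d_j-\beta)$ and $u'=u_j(k)=-\alpha/(d_k-\beta')$. Since $G_{jk}=u/(d_k-\beta_k)$, integration in $d_k$ gives
$$\Pb\{|G_{jk}|>y,\ |u|\le2\}\le y^{-2}\,\E[|u|^2;|u|\le2].$$
The same holds with $u'$ in place of $u$. If both $|u|>2$ and $|u'|>2$, then $|G_{jk}|\le4/(3|\alpha|)$. In that case the inequality $|G_{jk}|>y$ forces $|d_k-\beta'|<|\alpha|/2<1/y$, so this case contributes at most $y^{-2}\Pb\{|u|>2\}$. Adding the three contributions yields (\ref{eqweak}).

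Now write $G_{\JJ,\JJ}=\sum_{m\ge0}G_m$, where $G_m$ retains the entries with $2^m\le1+|j-k|<2^{m+1}$. By (\ref{equ}), the sum of $\pi_{jk}$ over these entries is at most $C2^{-m/4}n$. Partition the integers into intervals of length $2^{m+1}$. Then $G_m$ is block tridiagonal, so $\|G_m\|$ is at most three times the largest Frobenius norm of a block.

A block has at most $\nu=4^{m+1}$ entries. If its Frobenius norm exceeds $y$, then either some entry exceeds $y$ in modulus, or the squared moduli that lie in $(y^2/(2\nu),y^2]$ have sum greater than $y^2/2$. By (\ref{eqweak}),
$$\E\big[|G_{jk}|^2;\ y^2/(2\nu)<|G_{jk}|^2\le y^2\big]\le\pi_{jk}(1+\ln(2\nu)).$$
Apply Markov's inequality and sum over the blocks to obtain
$$\Pb\{\|G_m\|>3y\}\le C(m+1)2^{-m/4}n/y^2.$$
Finally replace $3y$ by $y/(2(m+1)^2)$ and sum over $m$.
\end{proof}

\subsection{Vectors with small coordinates}

In the next section we apply $G$ to vectors at about $\log n$ different scales simultaneously, and a moment bound is too weak for this. We show that if ${\bf z}$ has small coordinates, then $\|G{\bf z}\|_s$ is unlikely to exceed a fixed constant.

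\begin{theorem}\label{thspread}
Let $s\in\{5/4,3/2\}$ and let $\epsilon$ be small enough. There is an absolute constant $C_1$ such that every fixed vector ${\bf z}$ with $\|{\bf z}\|_s\le1$ and $\|{\bf z}\|_\infty\le\delta\le1$ satisfies
$$\E\max\{\|G{\bf z}\|_s-C_1,0\}\le C\delta^{1/20}.$$
\end{theorem}

\begin{proof}
Write ${\bf v}=G{\bf z}$, $Y=\|{\bf v}\|_s$, $Y_a=\|G^{S\setminus\{a\}}{\bf z}\|_s$, $L_a=\|{\bf u}_a\|_s$, and $\eta=\sqrt\delta$. Equation (\ref{eqone}) implies that $|Y-Y_a|\le|v_a|L_a$.

We first bound the contribution of the indices whose removal changes $Y$ by more than $\eta$. Write $V_a=|v_a|+|d_av_a|$, $\alpha=1/10$, and $p=s+\alpha$, and define $q$ by $p/q+\alpha/s=1$. Then $1<p<q\le12/7$. By H\"older's inequality, (\ref{equ}), and Theorem \ref{thmom},
\begin{align*}
\Delta:=\sum_a\E[V_a^s;|Y-Y_a|>\eta]&\le\eta^{-\alpha}\sum_a\E[V_a^pL_a^\alpha]
\le C\eta^{-\alpha}\sum_a(\E V_a^q)^{p/q}\\
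&\le C\eta^{-\alpha}\|{\bf z}\|_p^p\le C(\delta/\eta)^\alpha=C\delta^{1/20}.
\end{align*}
Define $\Psi(y)=\E[Y^s;Y>y]$. Since $Y_a$ does not depend on $d_a$, we can apply (\ref{eqdec}) on the event $\{Y_a>y+\eta\}$. Thus
\begin{align*}
\Psi(y+2\eta)&\le\sum_a\E[|v_a|^s;Y_a>y+\eta]+\Delta
\le C\sum_a\E[|d_av_a|^s;Y_a>y+\eta]+\Delta\\
&\le C\,\E[\|D{\bf v}\|_s^s;Y>y]+C\Delta.
\end{align*}
On the event $\{Y>y\}$ we have $\|D{\bf v}\|_s\le1+C\epsilon Y\le(1/y+C\epsilon)Y$. Hence for small $\epsilon$ and a large absolute constant $y_0\ge1$,
$$\Psi(y+2\eta)\le\tfrac12\Psi(y)+C\delta^{1/20}\quad{\rm for~all}~y\ge y_0.$$
Theorem \ref{thmom} gives $\Psi(y_0)\le C$. After $\lceil1/\eta\rceil$ steps we reach $\Psi(y_0+4)\le C2^{-1/\eta}+C\delta^{1/20}\le C\delta^{1/20}$. The theorem follows for $C_1=y_0+4$.
\end{proof}

\section{Linking the positive and negative frequencies}\label{slink}

From now on we fix
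$$R=n^{0.01},\qquad S=\Lambda\cap[R,4n-R],\qquad S'=S\cup(-S),\qquad \Gamma=G^S+G^{-S}.$$
The matrix $\Gamma$ ignores the entries of $A$ that link $S$ with $-S$. The next theorem shows that these entries change the inverse by much less than $\sqrt n$.

\begin{theorem}\label{thlink}
If $\epsilon$ is small enough, then there is an event $\mathcal E$ of probability at least $1-Cn^{-c}$ such that
$$\E[\|G^{S'}-\Gamma\|;\mathcal E]\le Cn^{5/12}\quad{\rm and}\quad
\E[\|G^{S'}{\bf z}\|;\mathcal E]\le C\|{\bf z}\|_{5/4}$$
for every fixed vector ${\bf z}$.
\end{theorem}

\begin{proof}
Write $G=G^S$, match each index $-a$ with $a$, and drop the padding. Then
$$N_{S',S'}=\begin{pmatrix}N_{S,S}&H\\H&\overline{N_{S,S}}\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}G&0\\0&\overline G\end{pmatrix},\qquad H=(A_{a,-b})_{a,b\in S}.$$

{\em Step 1. Factorization of $H$.} For $a\in S$ write $y_a=\ln\tan(\theta_a/2)$ and $n_a=n\sin\theta_a=n/\cosh y_a$, so that $n_a\ge\frac12\min\{a,4n-a\}\ge R/2$. Write $\psi(y)=\exp(y/2-e^y)$. Direct computation shows that
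$$\frac{\sqrt{n_an_b}}{n\sin((\theta_a+\theta_b)/2)}=\frac1{\cosh((y_a-y_b)/2)}
=2\int_{\mathbb R}\psi(y_a-r)\psi(y_b-r)\,dr.$$
Therefore (\ref{eqA}) gives
$$H=2\epsilon\sum_\omega\gamma_\omega\int_{\mathbb R}\phi_{r,\omega}\phi_{r,\omega}^T\,dr,\qquad
\phi_{r,\omega}=\big(e^{i\omega a}n_a^{-1/2}\psi(y_a-r)\big)_{a\in S}.$$
Let $\Phi_r$ be the matrix with the eight columns $(\phi_{r,\omega},0)$ and $(0,\phi_{r,\omega})$. For a fixed $8\times8$ matrix $\Sigma$ we obtain
\begin{equation}\label{eqfac}
N_{S',S'}=\Gamma^{-1}+\epsilon\int_{\mathbb R}\Phi_r\Sigma\Phi_r^T\,dr.
\end{equation}

{\em Step 2. Bounds on the factors.} Write $m_r=ne^{-|r|}$, $\ell_r=\max\{m_r,R\}$, and $\lambda_r=(m_r/\ell_r)^{1/2}\le1$. We have $\psi(y)+|\psi'(y)|\le Ce^{-|y|/2}$ and $|y_a-r|\ge\big||y_a|-|r|\big|$, and $n_a$ is within a factor of $2$ of $ne^{-|y_a|}$. Hence the $a$th coordinates of $\phi_{r,\omega}$ and $\partial_r\phi_{r,\omega}$ have moduli at most $Cm_r^{1/2}/\max\{n_a,\ell_r\}$. Summation over $a$ yields
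\begin{equation}\label{eqphi}
\|\phi_{r,\omega}\|_p+\|\partial_r\phi_{r,\omega}\|_p\le C\lambda_r\ell_r^{1/p-1/2}\quad{\rm for}~1<p\le\infty.
\end{equation}
So Theorem \ref{thspread} applies to $\phi_{r,\omega}/(C\lambda_r\ell_r^{1/s-1/2})$ with $\delta=R^{-2/3}$. It provides random variables $X_r\ge0$, continuous in $r$, such that $\E X_r\le CR^{-1/30}$ and
\begin{equation}\label{eqGphi}
\|G\phi_{r,\omega}\|_s\le C(1+X_r)\lambda_r\ell_r^{1/s-1/2}\quad{\rm for}~s=\tfrac54,\tfrac32~{\rm and~all}~\omega.
\end{equation}
The same holds for $\overline G$, because $\overline{\phi_{r,\omega}}=\phi_{r,-\omega}$. Define
$$\mathcal E=\Big\{\int X_r\lambda_r\,dr\le1\Big\}.$$
Since $\int\lambda_r\,dr\le C\ln(2n)$, this event fails with probability at most $CR^{-1/30}\ln(2n)\le Cn^{-c}$.

{\em Step 3. Inversion on the event $\mathcal E$.} Let $\mathcal X$ be the Banach space of bounded continuous functions $\xi:\mathbb R\to\mathbb C^8$ with the norm $\sup_r\ell_r^{1/4}\|\xi(r)\|$. Define $\Theta\xi=\int\Phi_r\xi(r)\,dr$ and $(\Theta'{\bf z})(r)=\Phi_r^T{\bf z}$. The operator $K=\Theta'\Gamma\Theta$ on $\mathcal X$ has the kernel $\Phi_r^T\Gamma\Phi_{r'}$. By H\"older's inequality, (\ref{eqphi}), and (\ref{eqGphi}) for both values of $s$,
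$$\|\Phi_r^T\Gamma\Phi_{r'}\|\le C(1+X_{r'})\lambda_{r'}\min\{(\ell_{r'}/\ell_r)^{3/10},(\ell_{r'}/\ell_r)^{1/6}\}.$$
Consequently
$$\|K\|_{\mathcal X\to\mathcal X}\le C\sup_r\int(1+X_{r'})\lambda_{r'}
\min\{(\ell_{r'}/\ell_r)^{1/20},(\ell_r/\ell_{r'})^{1/12}\}\,dr'.$$
On $\mathcal E$ the term with $X_{r'}$ contributes at most $1$ to this integral. The other term is bounded as well. Indeed, where $m_{r'}\ge R$ the minimum decays exponentially in the distance from $|r'|$ to $\ln(n/\ell_r)$, and elsewhere $\lambda_{r'}$ has integral $4$. Likewise (\ref{eqGphi}) for $s=3/2$ shows that on $\mathcal E$,
$$\|\Gamma\Theta\xi\|\le C\|\xi\|_{\mathcal X}\int(1+X_r)\lambda_r\ell_r^{-1/12}\,dr\le C\|\xi\|_{\mathcal X}.$$
Choose $\epsilon$ so small that $\epsilon\Sigma K$ has norm at most $1/2$ on $\mathcal E$. Apply the Sherman--Morrison--Woodbury formula to (\ref{eqfac}) and obtain
$$G^{S'}=\Gamma-\epsilon\,\Gamma\Theta(I+\epsilon\Sigma K)^{-1}\Sigma\Theta'\Gamma.$$
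Thus on $\mathcal E$ every vector ${\bf z}$ satisfies
\begin{equation}\label{eqdiff}
\|(G^{S'}-\Gamma){\bf z}\|\le C\sup_r\ell_r^{1/4}\|\Phi_r^T\Gamma{\bf z}\|.
\end{equation}

{\em Step 4. The two estimates.} By (\ref{eqphi}) for $p=5$, the right-hand side of (\ref{eqdiff}) is at most $C\|\Gamma{\bf z}\|_{5/4}$. Since $\|\Gamma{\bf z}\|\le\|\Gamma{\bf z}\|_{5/4}$, the second estimate follows from Theorem \ref{thmom}.

Since $\Gamma$ is symmetric, the same right-hand side is also at most $Cn^{1/4}\|{\bf z}\|\sup_r\|\Gamma\Phi_r\|$. The vectors $\phi_{r,\omega}$ vanish as $r\to\infty$. So Theorem \ref{thmom} and (\ref{eqphi}) give
$$\E\sup_r\|G\phi_{r,\omega}\|\le\int\E\|G\,\partial_r\phi_{r,\omega}\|_{3/2}\,dr
\le C\int\lambda_r\ell_r^{1/6}\,dr\le Cn^{1/6}.$$
This proves the first estimate.
\end{proof}

\section{Norm bounds for the inverse of a perturbed Gaussian circulant matrix}\label{smain}

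\subsection{Bounding a single entry of the inverse}

It remains to restore the $O(R)$ indices outside $S'$, for which a crude bound suffices. We combine a structured perturbation of the kind used by Rump \cite{R03} with the volume argument of Demmel \cite{D88}.

\begin{lemma}\label{leentry}
$\Pb\{|G^\Lambda_{jk}|>y\}\le C/y$ for all $j,k\in\JJ$ and $y>0$.
\end{lemma}

\begin{proof}
We may assume that $y\ge2$. Write $\mathcal I=\JJ\cap\{\pm j,\pm k\}$ and $\Pi=\sum_{m\in\mathcal I}\x_m\x_m^H$. This orthogonal projection is real and commutes with $J$ (note that $\x_{-4n}=\pm\x_{4n}$). The matrix $\Pi M^{-1}J\Pi$ is real symmetric. If $|G^\Lambda_{jk}|>y$, then by (\ref{eqMG}) it has a real unit eigenvector ${\bf v}=\Pi{\bf v}$ with an eigenvalue $\lambda$ such that $|\lambda|>y/\sqrt n$.

We have $\x_m^HJ{\bf v}=\overline{\x_m^H{\bf v}}$. Let $q_m=\overline{\x_m^H{\bf v}}/(\x_m^H{\bf v})$, with $q_m=1$ if the denominator vanishes. Then $Q=\sum_{m\in\mathcal I}q_m\x_m\x_m^H$ is a real matrix with $Q=Q\Pi$ and $Q{\bf v}=J{\bf v}$. Therefore
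$$(M-Q/\lambda)M^{-1}J{\bf v}=J{\bf v}-Q{\bf v}=0.$$
In other words, we can make $M$ singular by moving each $d_m$, $m\in\mathcal I$, by less than $1/y$, while keeping the matrix real.

Condition on $T$ and on the other $d_m$. Then $\det M$ is a real polynomial in the at most four independent real Gaussian coordinates of $(d_m)_{m\in\mathcal I}$. It has degree at most $4$ and is almost surely nonzero. We have shown that the vector of these coordinates lies within distance $2/y$ of its zero set. Cover the space by unit balls centered at the points of a fixed lattice, apply Theorem \ref{thtube} in each ball, and sum the maxima of the Gaussian density over the balls.
\end{proof}

\subsection{The main estimate}

\begin{theorem}\label{thmain}
There are positive absolute constants $c_0$, $c$, and $C$ with the following property. Let $f=\pm1$, and let ${\bf t}$ have $n$ independent real Gaussian coordinates with variance $1$ and arbitrary means. Let $T$ be an independent standard Gaussian Toeplitz matrix, let $\tau\in[-c_0,c_0]$, and let $B$ be a fixed real Toeplitz matrix with $\|B\|\le c_0\sqrt n$. Then for all $x\ge1$,
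$$\Pb\{\|(Z_f({\bf t})+B+\tau T)^{-1}\|>x\}\le Cx^{-2}+C\max\{n,x\}^{-c}.$$
\end{theorem}

\begin{proof}
First we bound all entries of $G^\Lambda$. Write $w=1+\max_l|w_l|$ and apply (\ref{eqblock}) to the pair $\LL\subset\Lambda$. This gives
$$|G^\Lambda_{ab}|\le w^2(1+Y_{ab}),\qquad
Y_{ab}=\sum_{j,k\in\JJ}(\delta_{aj}+|A_{aj}|)(\delta_{bk}+|A_{bk}|)\,|G^\Lambda_{jk}|.$$
Lemma \ref{leentry} implies that $\E|G^\Lambda_{jk}|^{0.99}\le C$, and (\ref{eqA}) implies that $\sum_j|A_{aj}|^{0.99}\le Cn^{0.01}$. Hence $\E Y_{ab}^{0.99}\le Cn^{0.02}$.

The set $S_0=\Lambda\setminus S'$ has at most $Cn^{0.01}$ elements. Apply (\ref{eqblock}) to the pair $S'\subset\Lambda$ and obtain
$$G^\Lambda=G^{S'}+\sum_{a,b\in S_0}G^\Lambda_{ab}\,{\bf p}_a{\bf p}_b^T,\qquad{\bf p}_a=\e_a-G^{S'}A\e_a.$$
By (\ref{eqA}) we have $\|A\e_a\|_{5/4}\le C$, and so $\E[\|{\bf p}_a\|;\mathcal E]\le C$ by Theorem \ref{thlink}. Combine these bounds, the first estimate of Theorem \ref{thlink}, and (\ref{eqw}) with Markov's inequality. With probability at least $1-Cn^{-c}$ we obtain, simultaneously for all $a,b\in S_0$,
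$$w^2\le Cn^{0.02},\qquad Y_{ab}\le n^{0.1},\qquad\|{\bf p}_a\|\le n^{0.1},\qquad\|G^{S'}-\Gamma\|\le n^{0.45}.$$
In that case $\|G^\Lambda-\Gamma\|\le n^{0.45}+Cn^{0.34}$, and (\ref{eqMG}) yields
$$\|M^{-1}\|\le n^{-1/2}\|G^S_{\JJ,\JJ}\|+Cn^{-0.05}.$$
Theorem \ref{thhalf} now shows that $\Pb\{\|M^{-1}\|>x\}\le Cx^{-2}+Cn^{-c}$.

After decreasing $c$, this proves the theorem for $x\le n^5$. For $x>n^5$ use the bound $\|M^{-1}\|\le\sqrt n\max_{j,k\in\JJ}|G^\Lambda_{jk}|$. By Lemma \ref{leentry}, the probability is then at most $Cn^{5/2}/x\le Cx^{-1/2}$.

Our constants do not depend on $\tau\ne0$, and the smallest singular value of $M$ is continuous in $\tau$. So Fatou's lemma extends the estimate to $\tau=0$.
\end{proof}

\begin{remark} (Arbitrary circulant parts.)
The means of ${\bf t}$ are unrestricted. Hence the theorem covers every real Toeplitz matrix $B$ within distance $c_0\sqrt n$ of some real matrix $Z_f({\bf b})$, however large $\|B\|$ is.
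\end{remark}

\begin{remark} (Hankel matrices.)
Multiplication by $J$ gives the same estimate for Hankel perturbations of the Hankel matrix $JZ_f({\bf t})$.
\end{remark}

\subsection{Gaussian Toeplitz matrices with correlated diagonals}

For $-1\le\rho\le1$ let $T_\rho=(t_{k-k'})$ be the Toeplitz matrix whose parameters are jointly Gaussian real variables with mean $0$ and variance $1$, such that $\E[t_kt_{k-n}]=\rho$ for $k=1,\dots,n-1$ and all other pairs are uncorrelated. The values $\rho=1$ and $\rho=0$ give the circulant and the Toeplitz matrices compared in \cite{PQ13}.

\begin{corollary}\label{corr}
There is an absolute constant $\rho_0<1$ such that for $\rho_0\le|\rho|\le1$, $n\ge2$, and $x\ge1$, the bounds
$$\|T_\rho^{-1}\|\le x\quad{\rm and}\quad\kappa(T_\rho)\le Cx\sqrt{n\ln n}$$
hold with probability at least $1-Cx^{-2}-Cn^{-c}$.
\end{corollary}

\begin{proof}
The matrix $T_\rho$ has the distribution of $\sqrt{|\rho|}\,M$ for $M$ of (\ref{eqM}), where ${\bf t}$ is centered, $f$ is the sign of $\rho$, $B=0$, and $\tau^2=1/|\rho|-1$. Take $\rho_0=1/(1+c_0^2)$ and apply Theorem \ref{thmain}. Since $\sum_{l\in\LL}\x_l\x_l^H=4I$, we also have $\|M\|\le\sqrt n\,(\max_{j\in\JJ}|d_j|+2\max_l|g_l|)$. This is at most $C\sqrt{n\ln n}$ with probability at least $1-C/n$.
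\end{proof}

We do not know whether the inverse of $T_\rho$ is bounded in probability for every fixed $\rho\ne0$.

\section{Two perturbations that make the inverse large}\label{ssharp}

In this section ${\bf t}$ is a real standard Gaussian vector and $f=1$. Our first example shows that Theorem \ref{thmain} needs the Toeplitz structure of $B$ as soon as $\|B\|\to\infty$.

\begin{theorem}\label{thhank}
For $n\ge3$, $1\le\gamma\le\sqrt n$, and $0<y\le\gamma^2$,
$$\Pb\{\|(Z_1({\bf t})+\gamma J)^{-1}\|\ge\gamma/y\}\ge1-e^{-y/11}.$$
\end{theorem}

\begin{proof}
For $j\in\JJ\cap\Lambda_+$, the symmetric matrix $JZ_1({\bf t})+\gamma I$ preserves the span of $\x_j$ and $\x_{-j}$ and has the eigenvalues $\gamma\pm\sqrt n\,|d_j|$ there. There are $\lfloor(n-1)/2\rfloor\ge n/4$ such indices $j$. The variables $n|d_j|^2$ are independent and exponential with mean $n$, so their density is at least $1/(en)$ on $[0,n]$. The interval $[(\gamma-y/\gamma)^2,\gamma^2]$ has length at least $y$. It therefore contains one of these variables with probability at least $1-e^{-y/(4e)}$, and then some eigenvalue has modulus at most $y/\gamma$.
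\end{proof}

Our second example shows that the order $\sqrt n$ in Theorem \ref{thmain} is sharp and that $c_0<\sqrt{\ln2}$.

\begin{theorem}\label{thshift}
Let $M=Z_1({\bf t})+\sqrt{n\ln2}\,Z_{-1}$. Then $\Pb\{\|M^{-1}\|>x_n\}\to1$ for every sequence $x_n=o(\sqrt{\ln n})$.
\end{theorem}

\begin{proof}
Write $\mu=\sqrt{\ln2}$ and $\e=\e_{n-1}$. We have $Z_1^{-1}Z_{-1}=I-2\e\e^T$, and $Z_1^{-1}Z_1({\bf t})$ has the same distribution as $Z_1({\bf t})$. So $n^{-1/2}Z_1^{-1}M$ is distributed as $P-2\mu\e\e^T$, where $P$ is circulant with the eigenvalues $d_j+\mu$, $j\in\JJ$. Write $\zeta_j=1/(d_j+\mu)$. Then
$$\e^TP^{-1}\e=\frac1n\sum_j\zeta_j,\qquad\|P^{-1}\e\|^2=\|\e^TP^{-1}\|^2=\frac1n\sum_j|\zeta_j|^2.$$
The Sherman--Morrison formula implies that
\begin{equation}\label{eqsm}
\|(P-2\mu\e\e^T)^{-1}\|\ge\frac{2\mu\sum_j|\zeta_j|^2}{|n-2\mu\sum_j\zeta_j|}-\max_j|\zeta_j|.
\end{equation}
We write $O_{\Pb}$ for a bound in probability. The terms with $j\in\{0,4n\}$ are $O_{\Pb}(1)$. The other $\zeta_j$ form independent conjugate pairs, distributed as $\zeta=1/(g+\mu)$ for a standard complex Gaussian variable $g$. We have $cy^{-2}\le\Pb\{|\zeta|>y\}\le y^{-2}$ for $y\ge1$, and so $\max_j|\zeta_j|=O_{\Pb}(\sqrt n)$.

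The variable $\min\{|\zeta|^2,n\}$ has mean at least $c\ln n$ and second moment at most $2n$. By Chebyshev's inequality, the numerator in (\ref{eqsm}) is at least $cn\ln n$ with probability tending to $1$.

Averaging over the argument of $g$ gives $\E\zeta=\Pb\{|g|<\mu\}/\mu=1/(2\mu)$, by our choice of $\mu$. Replace $\zeta_j$ by $0$ whenever $|\zeta_j|>\sqrt{n\ln n}$. With probability tending to $1$ this affects no term. It changes each complex term's mean by $O(n^{-1/2})$ and leaves its variance $O(\ln n)$. Hence the denominator in (\ref{eqsm}) is $O_{\Pb}(\sqrt{n\ln n})$. Divide (\ref{eqsm}) by $\sqrt n$ to obtain the theorem.
\end{proof}

\appendix
\section*{Appendix}
\section{Nonsingularity of the auxiliary matrices}

Let $\tau\ne0$ and $S\subset\Lambda$. The determinant of $N_{S,S}$ is a polynomial in the real coordinates of the variables $d_a$ with $a\ge0$. Its homogeneous part of top degree is $\prod_{a\in S}d_a$, which does not vanish identically. These coordinates have a joint density, so $N_{S,S}$ is nonsingular with probability $1$. The same argument, applied to the variables $d_j$ for $j\in\JJ$, shows that $Z_f({\bf t})+P$ is almost surely nonsingular for every matrix $P$ independent of ${\bf t}$.

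\end{document}
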